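# Near-Optimal Lookup Tables for Gaussian Kernel Aggregation Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Index-based methods evaluate a sum of $n$ Gaussian kernels by adding up tangent bounds over many tree nodes. Each such bound is itself a Gaussian. We ask how many bounds must be stored so that, for every query in $\mathbb{R}^d$, a single one has relative error at most $\epsilon$. For positive weights and fixed odd $d$, the worst-case answer is $\Theta(n^{\lceil d/2\rceil}\epsilon^{-d/2})$. For even $d$, this formula is too small by a factor between $\Omega(\lambda)$ and $O(\lambda^{d/2+1})$, where $\lambda$ is the logarithm of $\min(n,1/\epsilon)$. The upper bounds do not depend on the bandwidth, the weights, the spread of the data or a density floor. In the plane, they give approximate queries in $O(\log(n/\epsilon))$ worst-case time, with linear space for fixed $\epsilon$. The main tool is a shallow cutting lemma for several classes of halfspaces.

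**Index Terms**—Kernel aggregation, tangent bounds, power diagrams, shallow cuttings

## 1 Introduction

Kernel density estimators and one-class support vector machines spend their prediction time on the function

$$\mathcal F_P(\mathbf q)=\sum_{i=1}^n f_i(\mathbf q),\qquad f_i(\mathbf q)=w_i\exp(-\gamma\|\mathbf q-\mathbf p_i\|^2),$$

where $P=\{\mathbf p_1,\dots,\mathbf p_n\}\subset\mathbb R^d$, $w_i>0$ and $\gamma>0$. Chan et al. [5] study two queries on it.

***Approximate query ($\epsilon$KAQ):*** return $\mathcal F_P(\mathbf q)$ within a factor $1\pm\epsilon$.

***Thresholded query ($\tau$KAQ):*** decide whether $\mathcal F_P(\mathbf q)\ge\tau$.

Their library KARL uses two devices. For the Gaussian kernel, it adds up tangent and chord bounds over as many tree nodes as the query requires. For additive kernels, it looks up precomputed bounds, provided that the query lies in a prescribed range.

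This contrast suggests a question. *Can tangent bounds be tabulated so that one entry answers each Gaussian query, with no restriction on its range? How large must the table be?*

By a *Gaussian* we mean a function $c\exp(-\gamma\|\mathbf q-\boldsymbol\mu\|^2)$ with $c>0$ and the same $\gamma$ as above. The optimized tangent bound of KARL has this form (cf. Section 3).

**Definition 1.** *An $\epsilon$-table is a finite set $\mathcal T$ of Gaussians such that*

$$(1-\epsilon)\mathcal F_P(\mathbf q)\le\max_{G\in\mathcal T}G(\mathbf q)\le\mathcal F_P(\mathbf q)\qquad\text{for all }\mathbf q\in\mathbb R^d.$$

Throughout, $d$ is fixed, hidden constants depend only on $d$, and $\lambda=\log_2(2+\min(n,1/\epsilon))$. Table 1 summarizes our results.

TABLE 1: Worst-case size of the smallest $\epsilon$-table

| Dimension | Lower bound (Theorem 2) | Upper bound (Theorem 1) |
|---|---|---|
| odd $d$ | $\Omega(n^{(d+1)/2}\epsilon^{-d/2})$ | $O(n^{(d+1)/2}\epsilon^{-d/2})$ |
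| even $d$ | $\Omega((n/\epsilon)^{d/2}\lambda)$ | $O((n/\epsilon)^{d/2}\lambda^{d/2+1})$ |

Dividing by $e^{-\gamma\|\mathbf q\|^2}$ and taking logarithms gives an equivalent statement. The same bounds count the affine pieces needed to approximate $\ln\sum_{i=1}^n e^{h_i}$ within $\epsilon$ on all of $\mathbb R^d$, for arbitrary affine functions $h_i$.

There are three contributions. First, we determine the table size in odd dimensions. It is the product of the worst-case size $n^{\lceil d/2\rceil}$ of a Voronoi diagram and the cost $\epsilon^{-d/2}$ of approximating a paraboloid. Second, we show that even dimensions need an extra logarithmic factor. We do not determine its exponent, although the bounds match when either $n$ or $\epsilon$ is fixed. Third, we obtain a planar structure that answers $\epsilon$KAQ with one point location and one kernel evaluation.

Section 2 reviews related work, and Section 3 recalls the tangent bound. Section 4 constructs the tables, Section 5 proves the lower bounds, and Section 6 concludes. The cutting lemma is proved in the Appendix (cf. Section 7).

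## 2 Related Work

Tree-based methods [12], [11], [5] certify their answers, but have no sublinear bound for arbitrary data and bandwidth. The fast Gauss transform [13] has additive error. Hashing methods [6] achieve relative error at a cost that grows as the density falls.

Recent work on softmax attention handles exponential sums at any bandwidth in fixed dimension. Gupta et al. [14] gave a subquadratic batch algorithm. Huang and Chen [16] matched the best known exponents for maximum inner product search. They also gave an online structure with polylogarithmic query time for two-dimensional inner products. These methods store polynomial moments, so they depend on $\epsilon$ more mildly than any table can. However, their bounds contain factors polynomial in the bit length, and they do not bound the table size. In the plane, for equal weights and fixed $\epsilon$, one can also apply approximate range counting [2] to $O(\log n)$ concentric disks, in $O(\log^2n)$ time. Our structure takes $O(\log n)$ time for arbitrary positive weights.

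The closest work is by Carlsson and Carlsson [4]. They write $\mathcal F_P$ as a supremum of Gaussians and sample finitely many of them to build power diagrams for topological data analysis. Table 1 says how many sites such a diagram needs for a global guarantee. If the data and queries lie in a ball of radius $R$, Dudley's theorem [9] gives $O(1+(\gamma R^2/\epsilon)^{d/2})$ entries. This depends on the bandwidth and fails for unrestricted queries. Piecewise-linear approximation of the two-term log-sum-exp function is studied in [15]. We know of no earlier near-tight bound in terms of $n$ and $\epsilon$.

Our cutting lemma extends Matoušek's shallow cutting lemma [21]. Its proof uses the sampling methods of Clarkson and Shor [8] and of Chazelle and Friedman [7]. It also needs a refinement of the asymptotic Upper Bound Theorem [23]. We derive this from a face-number inequality that Kalai [18] obtained from Stanley's theorem [24] (see also [1]). Rapidly growing exponents, as in our even-dimensional lower bound, were used in one variable by Jindal et al. [17] for a different problem.

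## 3 State-of-the-Art: The Tangent Bound

For a nonzero vector $\mathbf a\in\mathbb R_{\ge0}^n$, put $\rho_i=a_i/\|\mathbf a\|_1$ and

$$G_{\mathbf a}(\mathbf q)=\prod_{i:\,a_i>0}\big(f_i(\mathbf q)/\rho_i\big)^{\rho_i}.$$

Taking $a_i=w_i$ on a tree node and $a_i=0$ elsewhere gives exactly the optimized tangent bound of [5, Theorem 2]. The general form is known as condensation in geometric programming [10], and the next lemma is standard. We read $a\ln(v/a)$ as $0$ when $a=0$.

**Lemma 1.** *$G_{\mathbf a}$ is a Gaussian, and $G_{\mathbf a}\le\mathcal F_P$. If $c>0$ and $v_i=cf_i(\mathbf q)$, then*

$$c\big(\mathcal F_P(\mathbf q)-G_{\mathbf a}(\mathbf q)\big)\le\sum_i\big(v_i-a_i-a_i\ln(v_i/a_i)\big).\tag{1}$$

*Proof.* The function $\ln G_{\mathbf a}+\gamma\|\mathbf q\|^2$ is affine, so $G_{\mathbf a}$ is a Gaussian. The inequality $G_{\mathbf a}\le\mathcal F_P$ is the weighted AM–GM inequality. Finally,

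$$cG_{\mathbf a}(\mathbf q)=\|\mathbf a\|_1\exp\Big(\sum_i\rho_i\ln(v_i/a_i)\Big),$$

and $e^t\ge1+t$ gives (1). □

## 4 Lookup Tables for Gaussian Kernel

This section proves the upper bounds.

**Theorem 1.** *For $0<\epsilon<1$, every $\mathcal F_P$ has an $\epsilon$-table of size $O(n^{(d+1)/2}\epsilon^{-d/2})$ if $d$ is odd, and of size $O((n/\epsilon)^{d/2}\lambda^{d/2+1})$ if $d$ is even.*

We treat the factor $c$ in Lemma 1 as an extra coordinate, which turns thresholds on the terms into halfspaces. Points separated by few halfspaces can share a table entry (Section 4.1). We partition the relevant points into such groups (Section 4.2). Then we remove the cost of the extra coordinate by keeping only a few slices (Section 4.3).

### 4.1 Square-Root Thresholds

Let $D=d+1$ and $K=16/\epsilon$. For $\mathbf x=(\mathbf q,z)\in\mathbb R^D$, define

$$v_i(\mathbf x)=e^{z+\gamma\|\mathbf q\|^2}f_i(\mathbf q).$$

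Each $\ln v_i$ is a nonconstant affine function of $\mathbf x$.

Let $\psi(v)=\min(v,\sqrt v)$. This is an increasing concave bijection of $[0,\infty)$, so it is subadditive. It also satisfies $\psi(v)^2\le v$ and $\psi(16v)\ge4\psi(v)$.

For each $i$ and each integer $1\le r\le4n\sqrt K$, we give *mass* $1/n$ to the halfspace

$$H_{i,r}=\{\mathbf x:\psi(v_i(\mathbf x))\ge r/n\}.$$

The *pattern* of $\mathbf x$ is the vector $\mathbf y(\mathbf x)$ with entries $y_i(\mathbf x)=\frac1n|\{r:\mathbf x\in H_{i,r}\}|$. There are finitely many patterns. If $v_i(\mathbf x)\le16K$, then

$$0\le\psi(v_i(\mathbf x))-y_i(\mathbf x)<1/n.\tag{2}$$

**Definition 2.** *A halfspace splits a set if it contains some but not all of its points. A group is a nonempty set whose splitting halfspaces have total mass at most $1$.*

For each $i$ the halfspaces $H_{i,r}$ are nested. Hence every group $C$ satisfies

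$$\sum_i\big(\max_C y_i-\min_C y_i\big)\le1.\tag{3}$$

We associate with $C$ the vector $\mathbf a(C)$ with entries $a_i=\psi^{-1}(\min_Cy_i)$.

**Lemma 2.** *Suppose that $\mathbf x=(\mathbf q,z)$ has the same pattern as a point of a group $C$, and that $K\le\sum_iv_i(\mathbf x)\le16K$. Then $\mathbf a(C)\ne\mathbf 0$ and $G_{\mathbf a(C)}(\mathbf q)\ge(1-\epsilon)\mathcal F_P(\mathbf q)$.*

*Proof.* Write $v_i=v_i(\mathbf x)$ and $\delta_i=\psi(v_i)-\psi(a_i)$. By (2) and (3), $\delta_i\ge0$ and $\sum_i\delta_i\le2$. Since $\sum_i\psi(v_i)\ge\psi(K)>4$, the vector $\mathbf a(C)$ is nonzero.

By $\ln t\ge1-1/t$, the $i$-th term of (1) is at most $(v_i-a_i)^2/v_i$. There are two cases.

1) If $v_i\le1$, this is at most $v_i-a_i=\delta_i$.
2) If $v_i>1$, then $\delta_i\ge\sqrt{v_i}-\sqrt{a_i}$, so $v_i-a_i\le2\sqrt{v_i}\,\delta_i$. The term is at most $4\delta_i^2\le8\delta_i$.

The right side of (1) is therefore at most $16=\epsilon K\le\epsilon\sum_iv_i$. Dividing by $c=e^{z+\gamma\|\mathbf q\|^2}$ proves the claim. □

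### 4.2 Partitioning the Patterns into Groups

A query can have a few large terms together with many small ones. High and low thresholds thus obey different depth bounds, and we need a cutting lemma that uses all of these bounds at once. It is proved in Section 7.

**Lemma 3.** *Fix $D\ge2$. Let $\mathcal H_0,\dots,\mathcal H_s$ be finite classes of closed halfspaces in $\mathbb R^D$, each halfspace having mass $\omega\le1$. Let $X\subset\mathbb R^D$ be finite, let $L_0,\dots,L_s\ge1$, and let $t_0\ge\dots\ge t_s\ge1$. Suppose that, for every $j$:*

1) *the total mass of $\mathcal H_j$ is at most $t_jL_j$;*
2) *each point of $X$ lies in members of $\mathcal H_j$ of total mass at most $L_j$.*

*Then $X$ can be partitioned into $O(V)$ groups, where the constant depends only on $D$ and*

$$V=\sum_{0\le j_1\le\dots\le j_D\le s}L_{j_1}L_{j_2}\cdots L_{j_D}\cdot t_{j_2}t_{j_4}\cdots t_{j_{2\lfloor D/2\rfloor}}.$$

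Put $m=\lceil d/2\rceil=\lfloor D/2\rfloor$ and $J=\lceil\log_4\min(n,K)\rceil$. For $0\le s\le J$, let $X_s$ contain one point of each pattern $\mathbf y$ that satisfies

$$\|\mathbf y\|_2^2\le16K\quad\text{and}\quad\|\mathbf y\|_1\le2^{s+1}\sqrt K.\tag{4}$$

**Lemma 4.** *$X_s$ can be partitioned into $g_s$ groups, where $g_s=O(n^mK^{D/2}(s+1)^m)$ for odd $d$, and $g_s=O(n^mK^{D/2}(s+1)^m2^s)$ for even $d$.*

*Proof.* Let $\sigma_j=4\sqrt K\,2^{-j}$. For $j<s$, put $H_{i,r}$ in $\mathcal H_j$ if $\sigma_{j+1}<r/n\le\sigma_j$. The remaining halfspaces, which have $r/n\le\sigma_s$, form $\mathcal H_s$. Set

$$L_j=16\cdot2^j\sqrt K,\qquad t_j=4n\cdot4^{-j}.$$

We have $t_s\ge1$ because $4^J<4n$. Each index $i$ contributes mass at most $\sigma_j$ to $\mathcal H_j$, and $n\sigma_j\le t_jL_j$. This gives condition 1.

Let $\mathbf x\in X_s$ and $j<s$. If $\mathbf x\in H_{i,r}\in\mathcal H_j$, then $y_i(\mathbf x)>\sigma_{j+1}$. By (4), at most $16K/\sigma_{j+1}^2=4^{j+1}$ indices have this property. They contribute mass at most $4^{j+1}\sigma_j=L_j$. For $j=s$, the mass is at most $\|\mathbf y(\mathbf x)\|_1\le L_s$. This gives condition 2.

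Each term of $V$ is $O(n^mK^{D/2})\cdot2^{j_1-j_2+j_3-\cdots}$. Each of the $m$ pairs $j_{2k-1}\le j_{2k}$ contributes a factor

$$\sum2^{j_{2k-1}-j_{2k}}\le2(s+1).$$

When $d$ is even, the unpaired index $j_D$ contributes a further factor of at most $2^{s+1}$. □

### 4.3 Slicing the Groups

*Proof of Theorem 1.* For each $s$, choose $\theta_s$ uniformly from $[2^s\sqrt K,\,2^{s+1}\sqrt K]$. Keep a group of $X_s$ if it has a point with $\theta_s-1\le\|\mathbf y\|_1\le\theta_s$. The table consists of the Gaussians $G_{\mathbf a(C)}$ for the kept groups $C$ with $\mathbf a(C)\ne\mathbf 0$.

***Size.*** By (3), $\|\mathbf y\|_1$ varies by at most $1$ on a group. Each group is therefore kept with probability at most $2/(2^s\sqrt K)$. Fix each $\theta_s$ so that at most $2g_s/(2^s\sqrt K)$ groups are kept. By Lemma 4, the table has size

$$O(n^mK^{d/2})\sum_{s=0}^J(s+1)^m2^{-s}\quad(d\text{ odd}),\qquad O(n^mK^{d/2})\sum_{s=0}^J(s+1)^m\quad(d\text{ even}).$$

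The first sum is $O(1)$ and the second is $O(\lambda^{d/2+1})$.

***Correctness.*** Every entry is at most $\mathcal F_P$ by Lemma 1. Fix a query $\mathbf q$ and let $\Lambda(z)=\sum_i\psi(v_i(\mathbf q,z))$. Choose $z_0$ with $\sum_iv_i(\mathbf q,z_0)=K$. Subadditivity and the Cauchy–Schwarz inequality give

$$\sqrt K\le\Lambda(z_0)\le\min(K,\sqrt{nK})\le2^J\sqrt K.$$

Let $s\ge0$ be the least integer with $\Lambda(z_0)\le2^s\sqrt K$. Then $s\le J$ and

$$\Lambda(z_0)\le\theta_s\le4\Lambda(z_0)\le\Lambda(z_0+\ln16).$$

By continuity, $\Lambda(z)=\theta_s$ for some $z\in[z_0,z_0+\ln16]$. At $\mathbf x=(\mathbf q,z)$ we have $K\le\sum_iv_i\le16K$. By (2), the pattern of $\mathbf x$ satisfies $\|\mathbf y\|_2^2\le16K$ and $\theta_s-1\le\|\mathbf y\|_1\le\theta_s$. This pattern is therefore represented in $X_s$, and its group is kept. Lemma 2 completes the proof. □

### 4.4 Solving $\epsilon$KAQ and $\tau$KAQ

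**Corollary 1.** *For $d=2$, there is a structure of $O(n\lambda^2/\epsilon)$ real words that answers every $\epsilon$KAQ deterministically. A query uses $O(\log(n/\epsilon))$ arithmetic operations and comparisons, and one exponential.*

*Proof.* Maximizing $c\exp(-\gamma\|\mathbf q-\boldsymbol\mu\|^2)$ over the table means minimizing the power distance $\|\mathbf q-\boldsymbol\mu\|^2-\gamma^{-1}\ln c$. A planar power diagram has size linear in its number of sites [3]. It supports point location in logarithmic time and linear space [19]. □

The same lookup decides $\tau$KAQ, for a threshold given at query time, unless $(1-\epsilon)\tau\le\mathcal F_P(\mathbf q)<\tau/(1-\epsilon)$. Moreover, in any dimension, the set $\{\max_G G\ge\tau\}$ is a union of at most $|\mathcal T|$ balls. It contains $\{\mathcal F_P\ge\tau/(1-\epsilon)\}$ and is contained in $\{\mathcal F_P\ge\tau\}$, simultaneously for all $\tau>0$.

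## 5 Lower Bounds

Our lower bounds apply to a larger class of structures. An *$\epsilon$-cover* is a cover of $\mathbb R^d$ by convex cells such that, on each cell, one Gaussian is within a factor $1\pm\epsilon$ of $\mathcal F_P$. The power cells of an $\epsilon$-table form an $\epsilon$-cover. So do the leaves of any linear decision tree that answers $\epsilon$KAQ with one Gaussian per leaf.

**Theorem 2.** *Let $n$ be sufficiently large and $\epsilon$ sufficiently small, both in terms of $d$ only. There is a set of at most $n$ points with equal weights for which every $\epsilon$-cover has $\Omega(n^{\lceil d/2\rceil}\epsilon^{-d/2})$ cells. For even $d$, the bound improves to $\Omega((n/\epsilon)^{d/2}\lambda)$.*

In particular, the query time of Corollary 1 is optimal among such trees.

### 5.1 Queries That Cannot Share a Cell

Define the unit vector $\boldsymbol\phi(\mathbf q)$ by $\phi_i(\mathbf q)=\sqrt{f_i(\mathbf q)/\mathcal F_P(\mathbf q)}$.

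**Lemma 5.** *If $\mathbf q$ and $\mathbf q'$ lie in one cell of an $\epsilon$-cover, then $\|\boldsymbol\phi(\mathbf q)-\boldsymbol\phi(\mathbf q')\|_2\le2\sqrt\epsilon$.*

*Proof.* The midpoint $\bar{\mathbf q}$ lies in the same cell. Every Gaussian $G$ satisfies

$$\sqrt{G(\mathbf q)G(\mathbf q')}=e^{-\gamma\|\mathbf q-\mathbf q'\|^2/4}\,G(\bar{\mathbf q}).$$

Apply this to each $f_i$ and to the Gaussian $G$ of the cell. We obtain

$$\boldsymbol\phi(\mathbf q)\cdot\boldsymbol\phi(\mathbf q')=\frac{\mathcal F_P(\bar{\mathbf q})}{G(\bar{\mathbf q})}\sqrt{\frac{G(\mathbf q)G(\mathbf q')}{\mathcal F_P(\mathbf q)\mathcal F_P(\mathbf q')}}\ge\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon.$$

The squared distance is thus at most $4\epsilon$. □

A *block* is a set $A$ of at least $d+1$ indices, exactly $d$ of which are marked. A *profile* of $A$ is a vector that equals $0$ outside $A$, equals $1$ on the unmarked indices of $A$, and has marked entries in $[1/3,2/3]$. A sequence of instances *realizes* $A$ if, for every profile $\mathbf u$, there are queries along the sequence with $\boldsymbol\phi(\mathbf q)\to\mathbf u/\|\mathbf u\|_2$.

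**Lemma 6.** *Suppose that one sequence of instances realizes a family of blocks that are distinct as sets, each of size at most $1/(225\epsilon)$. Then, for some instance, every $\epsilon$-cover has at least $\sum_A(225|A|\epsilon)^{-d/2}$ cells.*

*Proof.* Let $\delta_A=5\sqrt{|A|\epsilon}\le1/3$. Restrict the marked entries of $A$ to a grid of spacing $\delta_A$ starting at $1/3$. This leaves at least $(3\delta_A)^{-d}=(225|A|\epsilon)^{-d/2}$ profiles.

Take distinct selected profiles $\mathbf u$ and $\mathbf u'$, where $\mathbf u$ belongs to $A$. Then $\|\mathbf u-\mathbf u'\|_\infty\ge\delta_A$, because profiles of different blocks differ by at least $1/3$ in some entry.

Put $c=\|\mathbf u\|_2/\|\mathbf u'\|_2$. Both profiles have largest entry $1$, so $|1-c|\le\|\mathbf u-c\mathbf u'\|_\infty$. It follows that $\|\mathbf u-\mathbf u'\|_\infty\le2\|\mathbf u-c\mathbf u'\|_\infty$, and hence

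$$\left\|\frac{\mathbf u}{\|\mathbf u\|_2}-\frac{\mathbf u'}{\|\mathbf u'\|_2}\right\|_2\ge\frac{\delta_A}{2\sqrt{|A|}}=2.5\sqrt\epsilon.$$

There are finitely many selected profiles. Far enough along the sequence, Lemma 5 therefore puts their queries in distinct cells. □

### 5.2 Two Constructions

*Proof of Theorem 2.* All weights are $1$.

***Every dimension.*** Take $n$ points in general position whose Voronoi diagram has $\Omega(n^{\lceil d/2\rceil})$ vertices [20]. Let $\gamma\to\infty$, which is equivalent to dilating the points.

Each Voronoi vertex $\mathbf o$ has $d+1$ affinely independent nearest points. They form a block $A$, with any $d$ of them marked. Given a profile $\mathbf u$, choose $\mathbf h$ so that $\mathbf h\cdot\mathbf p_i-\ln u_i$ is constant on $A$. At $\mathbf q=\mathbf o+\mathbf h/\gamma$,

$$\phi_i(\mathbf q)\ \propto\ \exp\big(-\tfrac\gamma2\|\mathbf o-\mathbf p_i\|^2+\mathbf h\cdot\mathbf p_i\big).$$

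Thus $\boldsymbol\phi(\mathbf q)\to\mathbf u/\|\mathbf u\|_2$, and Lemma 6 gives the first bound.

***Even dimension.*** Let $d=2m$ and $N=\lfloor n/m\rfloor$. Fix $\gamma$, let $M\to\infty$, and put $\eta=M^{-N-1}$. For $1\le b\le m$ and $1\le i\le N$, the point $\mathbf p_{b,i}$ has coordinates $2b-1$ and $2b$ equal to $\eta M^i$ and $\eta M^{-i}$. Its other coordinates are zero. The points lie on $m$ hyperbolas and tend to the origin.

For each $b$, choose an interval $[l_b,r_b]$ of at least three indices. These intervals together form a block, whose $2m$ endpoints are marked. Given a profile $\mathbf u$, take the query with

$$q_{2b-1}=\frac{M^{-r_b}\ln u_{b,r_b}}{\gamma\eta},\qquad q_{2b}=\frac{M^{l_b}\ln u_{b,l_b}}{\gamma\eta}.$$

Then

$$\phi_{b,i}(\mathbf q)\ \propto\ \exp\big(M^{i-r_b}\ln u_{b,r_b}+M^{l_b-i}\ln u_{b,l_b}-\tfrac\gamma2\|\mathbf p_{b,i}\|^2\big).$$

Both logarithms are negative. The right side therefore tends to $0$ outside the interval, to $1$ in its interior, and to the prescribed values at its endpoints. So every such block is realized.

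Let $k$ be a power of two with $4\le k\le\min(N/4,\,1/(450m\epsilon))$. There are at least $(kN/2)^m$ blocks whose intervals all have size in $[k,2k)$. Each has at most $2mk$ indices. Their contribution in Lemma 6 is at least

$$(kN/2)^m(450mk\epsilon)^{-m}=\Omega((n/\epsilon)^m),$$

independently of $k$. Different values of $k$ give different blocks, and there are $\Omega(\lambda)$ such values. □

## 6 Conclusion

One stored tangent bound per query suffices for Gaussian kernel aggregation, with a table whose size depends only on $n$, $\epsilon$ and $d$. We have determined that size up to a constant factor in odd dimensions. In even dimensions we have determined it up to a power of $\lambda$, and shown that at least one factor $\lambda$ is necessary.

Two questions remain. The first is the exponent of $\lambda$, which lies between $1$ and $2$ in the plane. The second is how fast the tables can be built. We have bounded only their size and query time, and have not evaluated them experimentally.

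## 7 Appendix

We first count the facets of a polytope whose vertices come from nested sets, and then prove Lemma 3.

### 7.1 An Upper Bound Theorem for Nested Vertex Sets

**Lemma 7.** *Let $U_1\supseteq\dots\supseteq U_D$ be sets of vertices of a simplicial $D$-polytope. The number of facets that can be ordered as $(u_1,\dots,u_D)$ with $u_k\in U_k$ is $O(|U_2||U_4|\cdots|U_{2\lfloor D/2\rfloor}|)$.*

*Proof.* Let $\Gamma$ be a set of faces with $r+1$ vertices in a simplicial $(2r+1)$-polytope. Let $\partial\Gamma$ be the set of their $r$-element subsets. We use the following weak form of the inequality in [18], [1]:

$$|\Gamma|\le(2r+2)4^r|\partial\Gamma|.\tag{5}$$

For $r=0$ this is clear. For $r\ge1$, Stanley's hard Lefschetz theorem [24] gives $2r+2$ linear forms in the face ring of the boundary complex whose ideal contains every element of degree $r+1$. They are a linear system of parameters and a Lefschetz element. The same property holds in the quotient $B$ that is the face ring of the subcomplex generated by $\Gamma$. Hence

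$$|\Gamma|\le\dim B_{r+1}\le(2r+2)\dim B_r.$$

Every nonzero monomial in $B_r$ is supported on a member of $\partial\Gamma$, and each member supports at most $4^r$ monomials of degree $r$. This proves (5).

Now let $E_r$ be the set of tuples $(u_k)$, indexed by $\{1,\dots,D\}\setminus\{1,3,\dots,2r-1\}$, whose entries are distinct, span a face, and satisfy $u_k\in U_k$. We must bound $|E_0|$. The tuples in $E_{\lceil D/2\rceil}$ have only even indices, so their number is at most the stated product. It remains to show that $|E_r|=O(|E_{r+1}|)$ whenever $2r+1\le D$.

Fix the tail $(u_{2r+2},\dots,u_D)$, which may be empty. Its link is the boundary of a simplicial $(2r+1)$-polytope. The heads $(u_2,u_4,\dots,u_{2r},u_{2r+1})$ that complete the tail to a member of $E_r$ span a set $\Gamma$ of faces of this link. Each face arises from at most $(r+1)!$ heads.

Delete any entry of a head. Since the sets are nested, the $k$-th remaining entry lies in $U_{2k}$. Every member of $\partial\Gamma$ thus completes the same tail to a member of $E_{r+1}$. Applying (5) and summing over tails finishes the proof. □

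### 7.2 Proof of Lemma 3

*Proof.* Let $\mathcal H$ be the union of the classes, and let $S$ be a simplex containing $X$ in its interior. Enlarge the halfspaces slightly and perturb them, without changing which points of $X$ they contain. We may then assume that their boundaries avoid $X$ and are in general position together with the facet hyperplanes of $S$.

A *vertex* is a point of $S$ on $D$ of these hyperplanes. Its mass is $\omega^b$, where $b$ of the $D$ hyperplanes come from $\mathcal H$. It is *$\kappa$-shallow* if, for every $j$, the members of $\mathcal H_j$ containing it in their interiors have mass at most $L_j+\kappa$.

**Claim (1):** *The $\kappa$-shallow vertices have total mass $O((1+\kappa)^DV)$.*

Give the facets of $S$ the class label $s$. Fix $j_1\le\dots\le j_D$, and consider the shallow vertices whose hyperplanes have these labels. For each distinct $j$ in this list, sample the members of $\mathcal H_j$ independently with probability $\omega/(2(L_j+\kappa))$. Remove the interiors of the sampled halfspaces from $S$. The remainder $Q$ is empty or a simple $D$-polytope.

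Consider one of these vertices, of mass $\omega^b$. In each sampled class, with probability at least $1/2$, no halfspace containing it in the interior is chosen. It is therefore a vertex of $Q$ with probability at least

$$4^{-D}\,\omega^b\prod_{k=1}^D(L_{j_k}+\kappa)^{-1}.\tag{6}$$

Let $U_k$ be the set of facets of $Q$ with label at least $j_k$. Then $|U_k|$ is at most $D+1$ plus a sum of independent indicators with total mean at most $Dt_{j_k}$. Since $t_{j_k}\ge1$, we get $\mathbb E|U_k|^m=O(t_{j_k}^m)$ for $m=\lfloor D/2\rfloor$.

Apply Lemma 7 to the polar of $Q$, and then Hölder's inequality. The expected number of vertices of $Q$ with the given labels is $O(t_{j_2}t_{j_4}\cdots t_{j_{2m}})$. Compare this with (6), use $L_j+\kappa\le(1+\kappa)L_j$, and sum over the labels. This proves Claim (1).

Next, for $R\subseteq\mathcal H$, let $T(R)$ be the bottom-vertex triangulation of the cells into which $R$ cuts $S$. We use two standard properties [7], [22, Section 6.5].

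1) Let $\Delta$ be a $D$-simplex that occurs in some triangulation. Call a member of $\mathcal H$ *defining* if its boundary contains a vertex of $\Delta$, and *crossing* if its boundary meets the interior of $\Delta$. There are at most $\beta=D(D+1)$ defining members. We have $\Delta\in T(R)$ exactly when $R$ contains all defining members and no crossing member.
2) Each simplex is determined by a flag of faces, whose $0$-dimensional face is a vertex of the simplex. Charging the simplex to that vertex gives each vertex at most $2^DD!$ charges.

Let $c(\Delta)$ be the mass of the crossing members. For $0<\alpha\le1$, form $R$ by sampling each halfspace independently with probability $\alpha\omega$. Write $\pi_\alpha(\Delta)=\Pr[\Delta\in T(R)]$. Property 1 and the inequality $1-t\le(1-t/2)^2$ give

$$\pi_\alpha(\Delta)\le2^\beta e^{-\alpha c(\Delta)/2}\,\pi_{\alpha/2}(\Delta).\tag{7}$$

Let $Z(\alpha)$ be the expected number of simplices of $T(R)$ that meet $X$.

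**Claim (2):** *$Z(1/2)=O(V)$.*

Choose a constant $\kappa_0$ with $2^\beta e^{-\kappa_0/2}\le2^{-D-1}$. If $\Delta$ meets $X$ and $c(\Delta)\le\kappa_0/\alpha$, then all its vertices are $(\kappa_0/\alpha)$-shallow. A vertex appears in $T(R)$ with probability at most its mass. By property 2 and Claim (1), these simplices contribute $O(\alpha^{-D}V)$ to $Z(\alpha)$. Applying (7) to the other simplices gives

$$Z(\alpha)\le O(\alpha^{-D}V)+2^{-D-1}Z(\alpha/2).$$

Iterate from $\alpha=1/2$. The first terms form a geometric series of ratio $1/2$. The remainder tends to zero, since $\mathcal H$ is finite and so $Z$ is bounded. This proves Claim (2).

Finally, $(1+c)^De^{-c/2}$ is bounded for $c\ge0$. By (7) with $\alpha=1$ and Claim (2), some $R$ satisfies

$$\sum_{\Delta\in T(R),\ \Delta\cap X\ne\emptyset}(1+c(\Delta))^D=O(V).$$

The ordinary cutting lemma [7] states that, for any finite set of hyperplanes and any $r\ge1$, $\mathbb R^D$ is covered by $O(r^D)$ closed, possibly unbounded simplices whose interiors each meet at most a $1/r$ fraction of the hyperplanes. Apply it to the crossing members of each $\Delta$ in the sum, with $r=1+c(\Delta)$. This yields $O(V)$ pairs $(\Delta,\Delta')$, where $\Delta'$ belongs to the cutting for $\Delta$.

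Assign each point of $X$ to one pair whose simplices both contain it. A halfspace that splits the points assigned to a pair has a boundary meeting the interiors of both simplices. Such halfspaces have total mass at most $c(\Delta)/(1+c(\Delta))\le1$. The nonempty parts are therefore the required groups. □
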